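# HIGHS AND LOWS REPLACE SMOOTHNESS AND MIXING: RISK ANALYSIS OF K-LINE FORECASTING FOR GENERAL DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A k-line chart records the high and low of each period along with its open and close. We ask what these two extra numbers are worth for learning the direction of the next price move. Let the price be any regular one-dimensional diffusion without killing or sticky points. We prove that a single forecaster, reading only the candles, has cumulative excess cross-entropy at most $\mathbb E K_n\cdot\mathrm{polylog}(n)$ over $n$ periods. Here $K_n$ counts the price zones visited, a zone being an interval that the price can cross and recross in about one period. No smoothness, ellipticity, stationarity or mixing is assumed, and all constants are universal. The linear dependence on $K_n$ is unavoidable even when the whole continuous path is observed. In contrast, every forecaster that sees only opens and closes can be forced to lose order $n^{1/3}$ with $K_n\le3$. Thus highs and lows turn a nonparametric learning rate into a nearly parametric one, although the Bayes predictor ignores them.

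## 1 INTRODUCTION

Open-high-low-close (OHLC) candles are a standard input to financial forecasting models. Anonymous (2027) recently bounded the excess risk of recurrent neural networks (RNNs) that predict price direction from such data, and asked which features of the price process make this task hard. In that analysis, opens and closes follow a Gaussian autoregression, and highs and lows are added by a Brownian bridge. The extremes therefore say nothing further about the autoregressive coefficients.

We study the same label and the same loss when all four prices come from one continuous path, whose drift and volatility depend on the price level in an unknown way. The dependence may be arbitrarily rough. This allows, for example, support and resistance levels at unknown locations.

Three obstacles stand in the way of a fast rate. First, the model class is infinite-dimensional and has no smoothness. Second, the process may mix slowly or have no stationary law. Third, a candle records neither the times nor the order of its extremes.

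Our main result is that the average excess risk is nevertheless at most $\mathbb EK_n\,\mathrm{polylog}(n)/n$. A diffusion is described by a speed measure and a scale function. Closes sample the speed measure. Highs and lows sample the increments of the scale function, with an unknown weight. On a short price interval, both this weight and the Bayes predictor depend on the rest of the model only through two analytic functions. Once the closes, highs and lows in the interval have been counted, only polylogarithmically many bits remain to be learned from the labels.

The paper makes three contributions.

- We prove an excess risk bound with universal constants for general scalar diffusions (Thm 4.7), and identify the number of visited zones as the quantity that governs it.
- We develop two tools: a polylogarithmic entropy bound for the diffusions that fit given candle counts (Thm 4.4), and a concentration bound for these counts that assumes no mixing (Lemma 4.5).
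- We show that the bound is minimax optimal up to logarithms, and that no finite amount of smoothness lets opens and closes match it (Thm 4.9).

## 2 RELATED WORK

### 2.1 Inference for Discretely Observed Diffusions

Gobet et al. (2004) found the minimax rates for estimating drift and volatility at a fixed sampling interval and showed that the problem is ill-posed. Nickl & Söhl (2017) and Chorowski (2018) extended this theory. These works treat ergodic diffusions reflected in a compact interval, with ellipticity and smoothness conditions. A recent preprint (arXiv:2612.37289) reconstructs smooth coefficients from exit data. We estimate no coefficients and need none of these conditions.

### 2.2 Risk Bounds and Privileged Information

Existing RNN bounds control estimation error through norms and Rademacher complexity (Chen et al., 2020), with a mixing penalty for dependent data (Anonymous, 2027). In our setting the extremes help only in training, so they act as privileged information in the sense of Vapnik & Vashist (2009). For Gaussian linear time series, Karlsson et al. (2022) showed that such information reduces variance. Here it changes the rate.

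We borrow three learning techniques: aggregation over a finite net (Yang & Barron, 1999), specialist experts (Freund et al., 1997), and independent blocks (Yu, 1994).

### 2.3 OHLC Data and Diffusion Theory

Highs and lows are known to reduce the variance of volatility estimators by constant factors (Parkinson, 1980; Garman & Klass, 1980; Christensen & Podolskij, 2007; Li et al., 2024). Our analysis rests on the classical spectral theory of scalar diffusions (Itô & McKean, 1965; Kotani & Watanabe, 1982). Lemma 4.1 collects what we use from it.

## 3 PRELIMINARY

**Problem Settings.** Let $(X_t)_{t\ge0}$ be the log-price. Candle $t$ is
$$\Big(X_{t-1},\ \max_{[t-1,t]}X,\ \min_{[t-1,t]}X,\ X_t\Big).$$
At each time $t=0,\dots,n-1$, a forecaster has seen $X_0$ and the first $t$ candles, without window normalization. It announces a probability $\hat\eta_t$ for the label $Y_t=\mathbf 1\{X_{t+1}\ge X_t\}$. For a Markov price, the Bayes predictor given the entire past is $\eta(X_t)$, where $\eta(x)=\mathbb P_x(X_1\ge x)$. The cumulative excess binary cross-entropy (BCE) is
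$$\mathcal R_n=\mathbb E\sum_{t=0}^{n-1}\mathrm{kl}\big(\eta(X_t),\hat\eta_t\big),$$
where kl is the Bernoulli relative entropy.

**Data-Generating Process.** Throughout, a *diffusion* is a regular time-homogeneous diffusion on an interval, without killing, whose speed measure has no atoms and whose endpoints are inaccessible or instantaneously reflecting. Its generator is $\frac{d}{dM}\frac{d}{dS}$, where the scale function $S$ and the speed function $M$ are continuous and strictly increasing. We identify both with measures. They may be singular. The initial law is arbitrary.

This covers every nonexplosive solution of $dX=b(X)dt+\sigma(X)dW$ on $\mathbb R$ with $b$, $\sigma$ and $1/\sigma$ measurable and locally bounded.

**Price Zones.** Let $T_y$ be the hitting time of $y$. The *length* of an interval $[x,y]$ is
$$\operatorname{dist}(x,y)=-\log\big(\mathbb E_xe^{-T_y}\cdot\mathbb E_ye^{-T_x}\big).$$
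For Brownian motion with volatility $\sigma$, this equals $2\sqrt2\,|x-y|/\sigma$. Let $K_n$ be the least number of intervals of length less than $1$ that cover $X_0,\dots,X_{n-1}$.

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. We set $\Lambda=\lceil10\log n\rceil$ and $\theta=\Lambda^{-16}$. In the upper bound we take $n$ larger than a universal constant, since for smaller $n$ the forecast $1/2$ suffices.

## 4 RISK ANALYSIS OF K-LINE FORECASTING

### 4.1 Learning Settings

Appendix D reduces the problem to diffusions reflected in a compact interval, with no bounds on $S$ or $M$. Sections 4.1–4.3 work in that setting.

Write $\mathbb P_M=\int\mathbb P_y\,M(dy)$. Under this finite measure the close has law $M$. Let $F_H$ and $F_L$ be the laws of the high and the low. For a level $x$, define
$$f_x^-(t)\,dt=\mathbb P_M(X_0<x,\ T_x\in dt),\qquad f_x^+(t)\,dt=\mathbb P_M(X_0>x,\ T_x\in dt).$$
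Let $p_x(t)$ be the transition density from $x$ to $x$ with respect to $M$. Denote the Laplace transforms of $f_x^-,f_x^+,p_x$ by $a_x^-(z),a_x^+(z),g_x(z)$, and put
$$A_x^\pm=a_x^\pm(1),\qquad A_x=A_x^-+A_x^+.$$
Replacing $(S,M)$ by $(S/\gamma,\gamma M)$ leaves the process unchanged. It multiplies $f^\pm,a^\pm,F_H,F_L$ by $\gamma$ and divides $p,g$ by $\gamma$. We call this *rescaling*.

**Lemma 4.1.** *In the interior of the state space the following hold.*

*(a) Each $h\in\{f_x^-,f_x^+,p_x\}$ equals $\int e^{-\lambda t}\nu(d\lambda)$ for a positive measure $\nu$ on $[0,\infty)$. Its transform $\sigma(z)=\int\nu(d\lambda)/(z+\lambda)$ satisfies $(1-e^{-1})\sigma(1)\le\int_0^1h\le e\,\sigma(1)$.*

*(b) $zg_x(a_x^-+a_x^+)=1$, and $\eta(x)=(p_x*f_x^+)(1)$.*

*(c) The system*
$$d\varphi=z\chi\,dS,\qquad d\chi=\varphi\,dM \tag{1}$$
*has one solution with $\chi/\varphi=a_x^-$ and one with $\chi/\varphi=-a_x^+$. Hence $da^\mp=\pm\big(dM-z(a^\mp)^2dS\big)$.*

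*(d) $\operatorname{dist}(x,y)=\int_x^yA\,dS$ for $x<y$, and*
$$dF_H=(f_x^-*f_x^-)(1)\,dS,\qquad dF_L=(f_x^+*f_x^+)(1)\,dS. \tag{2}$$

Identity (2) shows how the extremes carry information about $S$. The weights in it are unknown and may be extremely small.

### 4.2 Approximation Error

**Def 4.2 (Cells).** *Let $I$ be an interval with $A_xS(I)\le\theta$ for all $x\in I$. It is a fine cell if $M(I)\le\theta\min(A_x^-,A_x^+)$ for all $x\in I$. It is a light cell if $M(I)\le A_x/n$ for all $x\in I$.*

Both properties survive rescaling and passing to subintervals.

**Lemma 4.3.** *Every interval of length at most $1$ can be partitioned into at most $C\Lambda/\theta$ cells, each fine or light.*

Fix $J=[x_0,x_1]$, a tolerance $\varepsilon\ge n^{-1/2}$, and finite measures $\hat M,\hat F_H,\hat F_L$ on $J$. Call a pair $(S,M)$ *compatible* with these data if $J$ is a fine cell in the interior of its state space, $1/4\le A_x\le4$ on $J$, and
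$$\big|\hat\mu(x_0,x]-\mu(x_0,x]\big|\le\varepsilon\sqrt{\mu(J)}+\varepsilon^2\qquad\text{for all }x\in J,\ \mu\in\{M,F_H,F_L\}. \tag{3}$$

**Thm 4.4 (Approximation from Candle Counts).** *There is a list of at most $\exp(C\Lambda^3)$ continuous functions $q:J\to[1/n,1-1/n]$, depending only on $n$ and the data, with the following property. For every compatible pair, some $q$ in the list satisfies*
$$M(J)\,\sup_{x\in J}\mathrm{kl}\big(\eta(x),q(x)\big)\le\Lambda^C\varepsilon^2. \tag{4}$$

The two lemmas are proved in Appendix A and the theorem in Appendix B. The main difficulty is that small weights in (2) hide $S$. We show that $\eta$ is then insensitive to $S$, by just enough to compensate.

### 4.3 Estimation Error

The process itself need not mix. However, the candles that touch a given level always mix at a universal rate. This yields the next lemma, proved in Appendix C.

**Lemma 4.5.** *Let $I$ be a cell and $y$ an interior point of $I$. Rescale so that $\mathbb P_M(T_y\le1)=1$. Start the process anywhere, and cut the candle sequence into blocks after each candle that touches $y$. With probability at least $1-n^{-3}$, the following holds for all $N\le2n$ and all intervals $U\subset I$ in the interior of the state space. The numbers of closes, highs and lows in $U$ during the first $N$ blocks are*
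$$N\mu(U)+O\big(\Lambda^3(\sqrt{N\mu(U)}+1)\big),\qquad\mu=M,\ F_H,\ F_L\text{ respectively}. \tag{5}$$

**The Forecaster.** The cells are unknown, so we try all candidates. An *expert* consists of integers $t_0<t_1\le t_2$, $N\ge1$ and $i,i'\in(t_0,t_1]$, all in $[0,n]$, together with an index $j\le\exp(C\Lambda^3)$.

At time $t_1$ the expert sets $J=[X_i,X_{i'}]$ and $\varepsilon=\Lambda^4/\sqrt N$. It takes $\hat M,\hat F_H,\hat F_L$ to be $1/N$ times the counting measures of the closes, highs and lows of candles $t_0+1,\dots,t_1$. It then selects the $j$th function $q$ in the list of Thm 4.4. The expert is *awake* when $t_1\le t<t_2$ and $X_t\in J$, and then predicts $q(X_t)$. If $J$ is empty or there is no $j$th function, it never wakes.

Compatibility is invariant under increasing homeomorphisms of the price axis. We may therefore fix one list for each of the finitely many order patterns of the data, and transport it by piecewise linear maps. This makes all predictions measurable.

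The experts start with equal weights summing to $1$. The forecast $\hat\eta_t$ is the weighted mean of the awake predictions, or $1/2$ if there are none. Each awake weight is then multiplied by the probability that the expert gave to $Y_t$, divided by the probability that the forecaster gave to $Y_t$.

**Lemma 4.6** (Freund et al., 1997). *On the rounds where a given expert is awake, the forecaster's total BCE exceeds that expert's by at most $C\Lambda^3$.*

Indeed, the update preserves total weight, so no weight ever exceeds $1$. Each initial weight is at least $\exp(-C\Lambda^3)$.

### 4.4 Excess Risk and Statistical Tradeoffs

**Thm 4.7 (Main Theorem).** *There is a universal constant $C$ such that, for each $n\ge2$, one forecaster satisfies*
$$\mathcal R_n\le C(\log n)^C\;\mathbb EK_n \tag{6}$$
*for every diffusion and every initial law.*

The proof is in Appendix D.

**Cor 4.8.** *Let $r_n=C(\log n)^C\,\mathbb EK_n/n$. The classifiers $\mathbf 1\{\hat\eta_t\ge1/2\}$ have average excess 0–1 risk at most $\sqrt{2r_n}$. If $X$ is stationary, there is also a single forecast of $Y_n$ from $n$ candles with excess BCE at most $r_n$.*

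*Proof.* The excess 0–1 risk is at most $2|\eta-\hat\eta|\le\sqrt{2\,\mathrm{kl}(\eta,\hat\eta)}$, and Jensen's inequality gives the first claim. For the second, run the forecaster on the last $t$ candles for each $t<n$, and average the $n$ resulting forecasts. Stationarity and convexity of kl bound the excess risk by $\mathcal R_n/n$. □

**Thm 4.9 (Lower Bounds).**

*1. Let $1\le K\le n$. For every forecaster, even one that observes the continuous path, some diffusion with $K_n\le CK$ has $\mathcal R_n\ge cK$.*

*2. Let $r\ge0$ be an integer and $n\ge2$. Consider stationary diffusions reflected in $[0,1]$ with $dM=dx$ and $dS=s\,dx$, where $s\ge1/2$ is smooth and $\|s\|_{C^r}\le2$. They all have $K_n\le3$. For every possibly randomized forecaster that sees only opens and closes, one of them has*
$$\mathcal R_n\ge c_r\,n^{1/(2r+3)}.$$

The proof is in Appendix E. We note three consequences.

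**Value of Highs and Lows.** With $r=0$, the worst-case average excess BCE is at least of order $n^{-2/3}$ from opens and closes, and at most $\mathrm{polylog}(n)/n$ from candles. In the worst case over diffusions with a given number of zones, replacing candles by the full path gains only logarithmic factors.

**Simulated Extremes.** Extremes drawn from a fixed Brownian bridge between open and close are a form of randomization. Part 2 therefore applies to every RNN trained on such candles, whatever its width. A simulator built this way cannot exhibit the gain in Thm 4.7.

**Persistence.** No mixing coefficient appears in (6). Persistence matters only by spreading the data over more zones.

## 5 EXAMPLES

**A Price Band.** Suppose the price is reflected in an interval $I$ and has mean round-trip time $D=S(I)M(I)$. Since $A_x\le M(I)$, Lemma 4.1(d) gives $K_n\le1+D$. Hence $\mathcal R_n\le C(1+D)(\log n)^C$.

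For the next two examples, let $dX=b(X)dt+\sigma(X)dW$ on $\mathbb R$ with $X_0=0$, measurable coefficients and $1/B\le\sigma\le B$. Constants may now depend on $B$. Without drift, the process leaves $[x-1,x+1]$ from $x$ through a prescribed end within unit time with probability at least $c$. Girsanov's theorem and the data-processing inequality then give
$$\operatorname{dist}(x,x+1)\le C\Big(1+\sup_{[x-1,x+2]}b^2\Big).$$

**A Martingale Log-Price.** If $b=0$, Doob's inequality gives $\mathbb EK_n\le C\sqrt n$. The average excess BCE is at most $n^{-1/2}\mathrm{polylog}(n)$, although there is no stationary law.

**Slow Mean Reversion.** Let $0<\kappa\le1$. Assume $xb(x)\le B-\kappa x^2/B$ and $b(x)^2\le B(1+\kappa x^2)$. Itô's formula gives $\sup_t\mathbb Ee^{c\kappa X_t^2}\le C$. Since $[-u,u]$ has length at most $C(1+u)(1+\kappa u^2)$, we get $\mathbb EK_n\le C\kappa^{-1/2}(\log n)^{3/2}$. Only the square root of the mean-reversion time $1/\kappa$ enters the bound.

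## 6 CONCLUSION

For a scalar diffusion observed through candles, learning price direction costs a polylogarithmic amount per visited zone, however rough the dynamics are. Without highs and lows, a bounded number of zones can already cost a power of $n$. This suggests using the extremes as training targets and not only as input features.

The result is information-theoretic. The lists in Thm 4.4 are not constructed efficiently, the logarithmic exponent is large, and we do not claim that a trained RNN attains the bound. Efficient algorithms, overnight gaps and hidden volatility factors remain open.

## A PROOFS OF LEMMAS 4.1 AND 4.3

### A.1 Laplace Inversion

For $0\le j\le\Lambda+1$, let $\Gamma_j$ be the polygonal path
$$-\Lambda-i\ \to\ 1-j-i\ \to\ 1-j+i\ \to\ -\Lambda+i.$$
Put $\Gamma=\Gamma_0$ and $\mathcal I[h]=\frac1{2\pi i}\int_\Gamma e^zh(z)\,dz$. Let $\Gamma^\infty$ be $\Gamma$ with its horizontal sides extended to $-\infty$. For $\lambda\ge0$ with $|z+\lambda|\ge1$,
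$$|z+\lambda|^{-1}\le(|z|+2)/(1+\lambda). \tag{7}$$
Let $h_1,h_2$ be mixtures of exponentials as in Lemma 4.1(a), with transforms $\sigma_1,\sigma_2$. By residues and Fubini's theorem, integration along $\Gamma^\infty$ recovers $h_1(1)$ from $\sigma_1$ and $(h_1*h_2)(1)$ from $\sigma_1\sigma_2$. Truncating the contour gives
$$\big|(h_1*h_2)(1)-\mathcal I[\sigma_1\sigma_2]\big|\le C\Lambda^2e^{-\Lambda}\sigma_1(1)\sigma_2(1). \tag{8}$$

### A.2 Proof of Lemma 4.1

(a) The representations are the spectral expansions of the semigroup and of the semigroups killed at $x$. The two inequalities hold for any nonnegative decreasing $h$.

(b) The resolvent density between $x$ and $y$ is $g_x(z)\mathbb E_ye^{-zT_x}$. Hence $\mathbb P_x(X_t>x)$ and $\mathbb P_x(X_t<x)$ have transforms $g_xa_x^+$ and $g_xa_x^-$. These sum to $1/z$.

(c) Take the solution of (1) with $\chi=0$ at the left endpoint. Then $\mathbb E_ye^{-zT_x}=\varphi(y)/\varphi(x)$ for $y<x$. Integrating against $M$ gives $a_x^-=\chi(x)/\varphi(x)$. The right endpoint gives $a^+_x$ in the same way. Both identities extend analytically to $z\notin(-\infty,0]$.

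(d) At $z=1$ the two solutions satisfy $d\log\varphi=A^-dS$ and $d\log\varphi=-A^+dS$. This gives the formula for dist. Next, $t\mapsto\mathbb P_M(\max_{[0,t]}X<x)$ is a mixture of exponentials. By (c), its transform is
$$\frac{M(\{y<x\})-a_x^-(z)}z=\int_{y<x}a_y^-(z)^2\,dS(y).$$
Inverting along $\Gamma^\infty$ gives (2) for the high. The low is symmetric. □

### A.3 Proof of Lemma 4.3

Lemma 4.1(c) gives $|d\log A|\le A\,dS$, so we can rescale to have $A\in[1/e,e]$ on the interval. Consider the atomless measure
$$A\,dS+\frac{dM}{A^-+1/n}+\frac{dM}{A^++1/n}.$$
Substituting $dM=\pm dA^\mp+(A^\mp)^2dS$ shows that its total mass is at most $C\Lambda$. Cut the interval into at most $C\Lambda/\theta$ pieces of mass at most $\theta/10$.

On a piece $I$, each of $\log A$ and $\log(A^\pm+1/n)$ varies by at most $\theta/10$. Hence, for all $x\in I$,
$$A_xS(I)\le\theta,\qquad M(I)\le\tfrac\theta5\big(\min(A_x^-,A_x^+)+1/n\big).$$
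If the minimum is at least $1/n$ throughout $I$, the piece is fine. Otherwise it is light. □

## B PROOF OF THM 4.4

### B.1 A Contour Lemma

Let $R=\Lambda^3$, and let $D_j$ be the union of $\Gamma$ and the rectangle $\{1-j\le\operatorname{Re}z\le1,\ |\operatorname{Im}z|\le1\}$. We say that $\sigma$ has *weight* $\omega$ if there is a signed measure $\nu$ on $[0,\Lambda+1)$ with $\int e^{-\lambda}|\nu|(d\lambda)\le\omega$ and the following property. For $j=0,\dots,\Lambda+1$, the function
$$\sigma^{(j)}(z)=\sigma(z)-\int_{[0,j)}\frac{\nu(d\lambda)}{z+\lambda}$$
extends holomorphically to $\mathbb C\setminus(-\infty,-j]$ and is bounded by $R/2$ on $D_j$.

**Lemma B.1.** *Let $\sigma_1,\sigma_2$ have weights $\omega_1,\omega_2$. If $\Phi$ is holomorphic and bounded on the polydisc of radius $R$ in $\mathbb C^3$, then*
$$\big|\mathcal I[\Phi(z,\sigma_1(z),\sigma_2(z))]\big|\le C\,(\omega_1+\omega_2+e^{-\Lambda})\sup|\Phi|.$$

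*Proof.* Assume $\sup|\Phi|=1$ and put $h_j=\Phi(z,\sigma_1^{(j)},\sigma_2^{(j)})$. The difference $h_j-h_{j+1}$ is holomorphic near $D_j$, so its integral can be moved from $\Gamma$ to $\Gamma_j$. On $\Gamma_j$ we have $|z+\lambda|\ge1$ for all $\lambda\ge j$. Cauchy's estimates for $\Phi$ then give
$$|h_j-h_{j+1}|\le C(|\nu_1|+|\nu_2|)([j,j+1)).$$
Also $\int_{\Gamma_j}|e^z||dz|\le Ce^{-j}$. Summing over $j\le\Lambda$ gives at most $C(\omega_1+\omega_2)$. The remaining term $h_{\Lambda+1}$, integrated over $\Gamma_{\Lambda+1}$, contributes at most $e^{-\Lambda}$. □

We use two kinds of weights.

First, by (7), a transform $\sigma$ from Lemma 4.1(a) with $\sigma(1)\le4$ has weight $h(1)$.

Second, suppose $1/4\le A_x\le4$. Write $p=p_x(1)$ and $f^\pm=f_x^\pm(1)$. Then
$$zg_x(z)\ \text{ has weight }\ C\Lambda\big(f^++\sqrt{pf^-}\big). \tag{9}$$
To prove this, let $\varpi$ be the measure representing $p_x$, and take $\nu=-\lambda\varpi$. The functions
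$$\sigma^{(j)}(z)=\varpi([0,j))+\int_{[j,\infty)}\frac{z\,\varpi(d\lambda)}{z+\lambda}$$
are bounded by $C\Lambda^2$ on $D_j$. Since $\lambda\le(1+\lambda)(1-e^{-\lambda})$, the weight is at most $(\Lambda+2)(p_x(1)-p_x(2))$.

Now put $f=f_x^-+f_x^+$. Lemma 4.1(b) says that $p_x*f\equiv1$. Comparing this identity at times $1$ and $2$, and using convexity of $p_x$, gives
$$\big(p_x(1)-p_x(2)\big)\int_0^1f\ \le\ \int_1^2p_x(2-t)f(t)\,dt\ \le\ f(1)\int_0^1p_x.$$
Thus $p_x(1)-p_x(2)\le\min\{p,\,C(f^-+f^+)\}$, which implies (9).

### B.2 Construction of the List

We may assume $\varepsilon\le1$, since otherwise $q\equiv1/2$ works.

**Step 1: grouping.** For a compatible pair, $a_{x_0}^-$ and $a_{x_1}^+$ are holomorphic and bounded by $C\Lambda$ within distance $1/2$ of $\Gamma$. Cover $\Gamma$ by $O(\Lambda)$ discs of radius $1/4$ centered on it. At each center, record $O(\Lambda)$ Taylor coefficients, using $O(\Lambda)$ bits for each.

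This divides the compatible pairs into at most $\exp(C\Lambda^3)$ groups, within which both functions agree on $\Gamma$ up to $e^{-\Lambda}$. From each nonempty group choose one pair. Put its Bayes predictor, clipped to $[1/n,1-1/n]$, in the list.

Let $(S,M)$ be compatible, and let $(S',M')$ be the representative of its group. Primes will refer to the representative. For $\mu\in\{S,M,F_H,F_L\}$, set $\delta_\mu=\sup_{y\in J}|\mu(x_0,y]-\mu'(x_0,y]|$. Applying (3) to both pairs and using $\mu'(J)\le\mu(J)+\delta_\mu$ gives
$$\delta_\mu\le4\varepsilon\sqrt{\mu(J)}+5\varepsilon^2,\qquad\mu\in\{M,F_H,F_L\}. \tag{10}$$

**Step 2: transfer matrices.** Let $\mathsf T_{y\to y'}(z)$ be the transfer matrix of (1). It is entire in $z$. For $|z|\le R$, and for any two pairs whose masses on $J$ are $O(\theta)$,
$$\|\mathsf T_{y\to y'}-\mathrm{Id}\|\le CR\,(S+M)([y,y']),\qquad\|\mathsf T_{y\to y'}-\mathsf T'_{y\to y'}\|\le CR(\delta_S+\delta_M). \tag{11}$$
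The first bound is Gronwall's inequality. For the second, put $G=\begin{pmatrix}0&zS\\M&0\end{pmatrix}$ and integrate $d(\mathsf T^{-1}\mathsf T')=\mathsf T^{-1}d(G'-G)\,\mathsf T'$ by parts.

These matrices act on the ratio $\chi/\varphi$ by Möbius maps. On the disc of radius $R$, their denominators are $1+O(R^2\theta)$.

Let $\tilde a_y^-$ and $-\tilde a_y^+$ be the results of transporting $a_{x_0}^-$ and $-a_{x_1}^+$ to $y$ with $\mathsf T'$. By Step 1, $\tilde a_y^\pm$ is within $Ce^{-\Lambda}$ of $a_y'^{\,\pm}$ on $\Gamma$. On $\Gamma$ we also have $|z|\ge1$ and $|a_y'^{\,-}+a_y'^{\,+}|=1/|zg_y'|\ge c\Lambda^{-2}$. Write $w=dF_H/dS$. Then (8) gives
$$w'(y)=\mathcal I[(\tilde a_y^-)^2]+O(n^{-9}),\qquad\eta'(y)=\mathcal I\Big[\frac{\tilde a_y^+}{z(\tilde a_y^-+\tilde a_y^+)}\Big]+O(n^{-9}). \tag{12}$$

**Step 3: the extremes determine the scale.** Fix $x\in J$. Abbreviate $A^\pm=A_x^\pm$, $f^\pm=f_x^\pm(1)$ and $p=p_x(1)$. All of these are $O(1)$. We claim that
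$$\delta_S\sqrt{A^-f^-}\le C\varepsilon,\qquad\delta_S\sqrt{A^+f^+}\le C\varepsilon. \tag{13}$$
We prove the first bound using highs. The second follows in the same way from lows.

Put $W=A^-f^-$. Since $\delta_S\le1$, we may assume $W>\varepsilon^2\ge1/n$. Note that $A^-\ge cW$.

Rescale both pairs by $\gamma=1/A^-$. Their masses on $J$ remain $O(\theta)$. For $M'$ this holds because $M'(J)\le\theta(A_{x_0}^-+e^{-\Lambda})$, and because $\log A_y^-$ varies by at most $2\theta$ on a fine cell.

The function $\sigma=a_x^-/A^-$ has weight $f^-/A^-$, which exceeds $e^{-\Lambda}$. Both $a_y^-/A^-$ and $\tilde a_y^-/A^-$ are Möbius images of $\sigma$, under the rescaled matrices $\mathsf T_{x\to y}$ and $\mathsf T'_{x_0\to y}\mathsf T_{x\to x_0}$ respectively. Regard their squares as functions of the free variables $(z,\sigma)$ on the polydisc of radius $R$. By (11), they differ there by at most $CR^4(A^-\delta_S+\delta_M/A^-)$.

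Let $\bar w(y)=\mathcal I[(a_y^-)^2]$. This is real and equals $w(y)+O(n^{-9})$. Lemma B.1 and (12) give
$$|w'(y)-\bar w(y)|\le CR^4W\big(A^-\delta_S+\delta_M/A^-\big)+Cn^{-9}. \tag{14}$$
Applying the same argument to the increments of $(a_y^-)^2$, with the first bound in (11), shows that $\bar w$ has total variation at most $CR^4\theta W$ on $J$.

On the other hand, $w(x)\ge f^-\int_0^1f_x^-\ge cW$, and $R^4\theta=\Lambda^{-4}$. Hence both $\bar w$ and $w$ are comparable to $w(x)$ throughout $J$, and $1/\bar w$ has variation at most $C/w(x)$. In particular $F_H(J)\le Cw(x)$. Also $M(J)\le A^-$. So (10) gives
$$\delta_{F_H}\le C\varepsilon\sqrt{w(x)},\qquad\delta_M\le C\varepsilon\sqrt{A^-}.$$
Now integrate the identity
$$dS-dS'=\frac{dF_H-dF_H'}{\bar w}+\frac{\bar w-w}{\bar w}\,dS+\frac{w'-\bar w}{\bar w}\,dS'.$$
Use integration by parts for the first term, and (14) with $S'(J)\le4\theta$ for the last. This gives
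$$\delta_S\le\frac{C\varepsilon}{\sqrt{w(x)}}+CR^4\theta\Big(\delta_S+\frac\varepsilon{\sqrt{A^-}}\Big)+Cn^{-8}.$$
Absorbing the term in $\delta_S$ on the right proves (13).

**Step 4: sensitivity of the Bayes predictor.** Let $(\tilde S,\tilde M)$ be one of $(S,M)$, $(S',M)$ and $(S',M')$, with transfer matrix $\tilde{\mathsf T}$ on $J$. For complex $k,b$, define
$$l=\tilde{\mathsf T}_{x_0\to x}\mathsf T_{x\to x_0}\binom{k}{1-kb},\qquad r=\tilde{\mathsf T}_{x_1\to x}\mathsf T_{x\to x_1}\binom1{-b},\qquad Q_{\tilde S,\tilde M}(z,k,b)=\frac{-l_1r_2}{l_2r_1-l_1r_2}.$$
For $|z|,|b|\le R$ and $|k|\le R^2$, the denominator is $1+O(R^5\theta)=1+O(1/\Lambda)$. So $Q$ is holomorphic there.

At $k=zg_x$ and $b=a_x^+$ we have $1-kb=ka_x^-$. Therefore, at these arguments,
$$Q_{S,M}=zg_xa_x^+,\qquad Q_{S',M'}=\frac{\tilde a_x^+}{\tilde a_x^-+\tilde a_x^+}.$$
By (8) and (12),
$$\eta'(x)-\eta(x)=\mathcal I[\Phi_1(z,zg_x,a_x^+)]+\mathcal I[\Phi_2(z,g_x,a_x^+)]+O(n^{-9}),$$
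where
$$\Phi_1(z,k,b)=\frac{(Q_{S',M}-Q_{S,M})(z,k,b)}z,\qquad\Phi_2(z,g,b)=\frac{(Q_{S',M'}-Q_{S',M})(z,zg,b)}z.$$

Both functions are holomorphic at $z=0$. For $\Phi_1$, the transfer matrices at $z=0$ do not depend on the scale, so the numerator vanishes. For $\Phi_2$, these matrices are lower triangular and $k=zg=0$, so $l_1=0$. By (11) and the Schwarz lemma, $|\Phi_1|\le\Lambda^C\delta_S$ and $|\Phi_2|\le\Lambda^C\delta_M$ on the polydisc of radius $R$.

Apply Lemma B.1 with the weight (9), and then use (13) and $\delta_M\le C\varepsilon$:
$$\begin{aligned}|\eta(x)-\eta'(x)|&\le\Lambda^C\Big[\big(f^++\sqrt{pf^-}\big)\delta_S+(p+f^+)\delta_M\Big]+Cn^{-9}\\&\le\Lambda^C\varepsilon\Big[\sqrt{f^+/A^+}+\sqrt{p/A^-}\Big]+Cn^{-9}.\end{aligned} \tag{15}$$

**Step 5: conversion to cross-entropy.** Both factors in $\eta(x)=(p_x*f_x^+)(1)$ are decreasing, so $\eta(x)\ge c(f^++pA^+)$. Also $M(J)\le CA^-A^+$. Hence the main term $E$ in (15) satisfies
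$$M(J)E^2\le\Lambda^C\varepsilon^2\eta(x).$$
Since $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/u\}$, it follows that
$$M(J)\big(\sqrt{\eta(x)}-\sqrt{\eta'(x)}\big)^2\le\Lambda^C\varepsilon^2.$$
Reflecting the price axis gives the same bound for $1-\eta$ and $1-\eta'$.

Clipping moves $\eta'$ by $O(1/n)=O(\varepsilon^2)$ in squared Hellinger distance. After clipping, likelihood ratios are at most $n$. Finally, $u\log u-u+1\le C\Lambda(\sqrt u-1)^2$ on $[0,n]$, so kl is at most $C\Lambda$ times the squared Hellinger distance. This proves (4). □

## C PROOF OF LEMMA 4.5

Write $p=p_y$ and $f=f_y^-+f_y^+$. The normalization says $\int_0^1f=1$. By Lemma 4.1, $\int_0^1p$ lies between two positive universal constants.

**Step 1: a universal minorization.** The *phase* of a candle that touches $y$ is the time from its start to its first touch. Successive phases form a Markov chain on $[0,1)$.

Start at $y$, and let $D_u$ be the wait from time $u\in(0,1]$ until the next visit to $y$. If the current phase is $1-u$, the next phase is distributed as $D_u$ modulo $1$. Reversibility and the first-passage decomposition give
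$$\mathbb P_y(X_u\in dx)=M(dx)\int_0^up(u-t)\,\mathbb P_x(T_y\in dt).$$
Symmetry of the killed semigroup gives $\int M(dx)\,\mathbb P_x(T_y\in dt)\,\mathbb P_x(T_y>v)=f(t+v)\,dt$. Therefore
$$\mathbb P_y(D_u>v)=\int_0^up(u-t)f(t+v)\,dt.$$
Since $f$ is convex, $D_u$ has a nonincreasing density. So does $D_u$ modulo $1$. In particular, the next phase is at most $1/2$ with probability at least $1/2$.

When the current phase is at most $1/2$, we have $u\ge1/2$, and two lower bounds hold uniformly in $u$.

- The density of $D_u$ is at least $p(1)\big(f(v)-f(v+\frac12)\big)$. This function has integral $p(1)\int_0^{1/2}f\ge p(1)/2$.
- The density of $D_u$ modulo $1$ is everywhere at least $\mathbb P_y(D_u>1)\ge f(2)\int_0^{1/2}p\ge cf(2)$.

At least one of these bounds has mass at least $c$, because
$$1=(p*f)(4)\le p(2)\int_0^2f+f(2)\int_0^2p\le C\big(p(1)+f(2)\big).$$
The phase chain thus satisfies Doeblin's condition in two steps, with a universal constant.

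**Step 2: blocks.** A block is determined by the phase of the preceding touching candle and the path after that touch. Consequently, given the first $j$ blocks, the law of block $j+m$ is within $Ce^{-cm}$ in total variation of the stationary block law. By Kac's cycle formula, a stationary block contains on average $M(U)$ closes, $F_H(U)$ highs and $F_L(U)$ lows in $U$.

A cell has length at most $\theta$. Hence $\mathbb P_x(T_y\le1)\ge e^{-\theta}-e^{-1}\ge1/2$ for $x\in I$. So whenever a candle meets $I$, the block ends with that candle or the next one with conditional probability at least $1/2$. The number of candles in a block that meet $I$ therefore exceeds $2j$ with probability at most $2^{-j}$. In particular, $\mu(I)\le C$ for all three measures.

**Step 3: concentration.** Truncate the count in each block at $C\Lambda$. Discard the first $m=\lceil C\Lambda\rceil$ blocks, and split the others into $m$ arithmetic progressions of step $m$. Outside an event of probability $O(ne^{-\Lambda})$, the truncation changes nothing and each progression can be coupled with independent stationary blocks. Truncation changes each mean by $O(e^{-\Lambda})$.

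Each truncated count has variance at most $C\Lambda\mu(U)$. Apply Bernstein's inequality at level $e^{-\Lambda}$ to each progression and add the errors. This gives (5) for fixed $N$ and $U$.

Take a union bound over $N\le2n$ and over the $O(n^2)$ intervals generated by a grid of $\mu$-mesh $1/n$. Every other interval is bracketed by two of these, which changes the error by $O(\Lambda^3)$. The total failure probability is below $n^{-3}$. □

## D PROOF OF THM 4.7

**Reduction.** Condition on $X_0$. Restrict $(S,M)$ to compact intervals increasing to the state space, with reflection at their ends. Each restricted process can be coupled with $X$ until it reaches a new endpoint, and these times tend to infinity.

Hence the first $n$ candles eventually agree, and $\eta$ and dist converge pointwise. The strict inequality in the definition of $K_n$ gives $\limsup K_n^{\rm restricted}\le K_n$. All losses are at most $\log n$, and $K_n\le n$, so (6) passes to the limit. We may therefore assume a compact state space.

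**Partition.** Cut the state space into consecutive intervals of length $1$, the last possibly shorter. At most $2K_n$ of them contain one of $X_0,\dots,X_{n-1}$. Subdivide each into cells by Lemma 4.3.

Fix a cell $I$, and let $t_0$ be the first integer time with $X_{t_0}\in I$. Condition on the past at $t_0<n$. It suffices to show that the rounds with $X_t\in I$ contribute at most $\Lambda^C$ to $\mathcal R_n$.

Apply Lemma 4.5 from time $t_0$, with its normalization. Then $A_x\in[1/4,4]$ on $I$. Let $\mathcal G$ be the event that (5) holds, and let $\tau_N$ be the end of block $N$. The complement of $\mathcal G$ contributes at most $n^{-2}\log n$ to the excess loss of the forecaster or of any expert.

If $I$ is light, then on $\mathcal G$ it contains at most $C\Lambda^6$ closes up to time $n$, and we are done. Suppose that $I$ is fine.

**Epochs.** For $N=1,2,4,\dots$ with $\tau_N<n$, let $J$ be the convex hull of the closes in $I$ during the first $N$ blocks. Form the data of an expert with this $J$, this $N$ and $t_1=\tau_N$. If the true pair is compatible, take the first $q$ in the list that satisfies (4). In that case, call round $t$ *covered* if
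$$\tau_N\le t<\min(\tau_{2N},n)\quad\text{and}\quad X_t\in J.$$
The covered rounds are exactly the awake rounds of one expert. Whether round $t$ is covered is known at time $t$, as is $q(X_t)$. Taking expectations in Lemma 4.6 therefore gives
$$\mathbb E\sum_{t\text{ covered}}\mathrm{kl}(\eta(X_t),\hat\eta_t)\le\mathbb E\sum_{t\text{ covered}}\mathrm{kl}(\eta(X_t),q(X_t))+C\Lambda^3.$$
On $\mathcal G$, the true pair is compatible whenever $J$ is nonempty, and there are at most $CNM(J)+C\Lambda^6$ covered rounds. By (4) and $\mathrm{kl}\le\Lambda$, the right side is at most
$$N\Lambda^C\varepsilon^2+C\Lambda^7\le\Lambda^C.$$

It remains to count the uncovered rounds. The set $I\setminus J$ consists of at most two intervals, and they contain no close from the first $N$ blocks. On $\mathcal G$, each has mass at most $C\Lambda^6/N$. Each therefore contains at most $C\Lambda^6$ closes from the first $2N$ blocks. Likewise, at most $C\Lambda^6$ rounds in $I$ precede $\tau_1$.

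Each uncovered round costs at most $\Lambda$, and there are at most $\Lambda$ epochs. The cell thus contributes at most $\Lambda^C$. Summing over the at most $CK_n\Lambda/\theta$ visited cells proves (6). □

## E PROOF OF THM 4.9

### E.1 Part 1

Let $B$ be a large constant. Take Brownian motion reflected in $[0,(K+1)B]$, started at $B$, with skew points at $B,2B,\dots,KB$. An excursion from $jB$ goes upward with probability $q_j$, where the $q_j$ are independent and uniform on $\{2/3,5/6\}$. Neighboring skew points are at bounded distance, so $K_n\le CK$.

For $B$ large and $\zeta$ small, $|\eta(x)-q_j|\le1/50$ whenever $|x-jB|\le\zeta$. Indeed, from such an $x$ the process hits $jB$ almost immediately with high probability, and it is unlikely to reach another skew point or an endpoint within unit time.

The embedded walk on the skew points has upward drift, so $\mathbb ET_{jB}\le Cj$. For $2\le j\le\min(K,cn)$, the level $jB-1$ is therefore reached before time $n-3$ with probability at least $1/2$. With conditional probability at least $c$, the second close after that moment lies in $[jB-\zeta,jB)$ while $jB$ has not yet been hit.

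The path observed up to that close carries no information about $q_j$. By Pinsker's inequality, that round has average excess loss at least $c$. Round $0$ does the same for $j=1$. Summing over $j$ gives average cumulative loss at least $cK$. □

### E.2 Part 2

The bound $K_n\le3$ follows from the first example in Section 5.

**Perturbation formula.** Let $S(x)=x+D(x)$, with $D$ smooth and supported in $[1/2,3/4]$. Let $P(x,y)$ be the unit-time transition density and $G_z(x,y)$ the resolvent density. A subscript or superscript $0$ refers to $D=0$, for which
$$P_0(x,y)=1+2\sum_{j\ge1}e^{-\pi^2j^2}\cos(\pi jx)\cos(\pi jy)\ge\tfrac12.$$
Put $U=G_z(\cdot,x)$, $V=U'/s$, $U_0=G_z^0(\cdot,y)$ and $V_0=U_0'$, where primes now denote derivatives. Then $dV=zU\,du-\delta_x$ and $dV_0=zU_0\,du-\delta_y$. Both $V$ and $V_0$ vanish at the endpoints.

All four functions are bounded by $C(1+|z|)^2$ for $z\in\Gamma^\infty$. To see this, let $(\lambda_j,e_j)$ be the normalized eigenpairs. Sobolev embedding and Bessel's inequality give $\sum_je_j(x)^2/(1+\lambda_j)\le C$. With (7) this bounds $U$ and $U_0$, and the two differential identities then bound $V$ and $V_0$.

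Integrate $d(UV_0-U_0V)$ over $[0,1]$, and then integrate by parts. For $x\ne y$ this gives
$$G_z(x,y)-G_z^0(x,y)=\int VV_0\,dD=D(x)V_0(x)+D(y)V(y)-z\int D\,(UV_0+U_0V)\,du.$$
Inverting along $\Gamma^\infty$ yields
$$P(x,y)-P_0(x,y)=D(x)\,\partial_xP_0(x,y)+O\big(|D(y)|+\|D\|_1\big). \tag{16}$$
Integrating over $y>x$, we obtain
$$\eta(x)-\eta_0(x)=v(x)D(x)+O(\|D\|_1),\qquad v(x)=2\sum_{j\ge1}e^{-\pi^2j^2}\sin^2(\pi jx). \tag{17}$$
The function $v$ is bounded below by a positive constant on $[1/2,3/4]$.

**Hard instances.** Constants may now depend on $r$. Fix a nonzero smooth $\psi$ supported in $(0,1)$. For small constants $\ell$ and $c_0$, set
$$m=32\lceil n^{1/(2r+3)}\rceil,\qquad\delta=c_0(\ell/m)^{r+1},\qquad D_\omega(x)=\delta\sum_{j=0}^{m-1}\omega_j\,\psi\Big(\frac{m(x-1/2)}\ell-j\Big),$$
where $\omega\in\{0,1\}^m$. For small $c_0$, the function $s=1+D_\omega'$ belongs to the stated class.

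By the Varshamov–Gilbert bound, there is a set $\Omega$ of at least $2^{m/8}$ words at pairwise Hamming distance at least $m/8$. For distinct words in $\Omega$, (17) gives
$$\|\eta_\omega-\eta_{\omega'}\|_{L^2[1/2,\,1/2+\ell]}\ge c\delta\sqrt\ell-C\delta\ell^{3/2}.$$
Fix $\ell$ so small that the right side is at least $c\delta$.

All the chains start from the uniform law. By (16) and $P_0\ge1/2$, the relative entropy of $n$ closes with respect to the unperturbed chain is at most
$$2n\|P-P_0\|_2^2\le Cn\delta^2\le Cc_0^2m.$$
For small $c_0$, Fano's inequality shows that every estimator of $\eta$ based on these closes has squared $L^2$ error at least $c\delta^2$ on average over $\Omega$.

Finally, fix a round $t\ge1$. Given $X_0,\dots,X_{t-1}$ and any internal randomness, the forecast is a function of $X_t$, and this function is such an estimator. By (16), the conditional density of $X_t$ is at least $1/4$. Pinsker's inequality shows that round $t$ costs at least $c\delta^2$ on average over $\Omega$. Hence some $\omega$ has
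$$\mathcal R_n\ge c\,n\delta^2\ge c_r\,n^{1/(2r+3)}.\qquad\square$$
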